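# Collapse of a neural field self-organizing map with weak isotropic coupling and uniform stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract** The neural field self-organizing map is known to be locally stable for each fixed stimulus when its lateral kernel has $L_2$-norm below one. We ask what such a network learns from a stream of stimuli, taken uniform on $[0,1]^m$ with $m\ge2$. On a periodic square sheet whose kernels are invariant under translations and quarter turns, we prove that the stability condition excludes map formation: the averaged learning dynamics drive every codebook exponentially fast to a single point. For slow learning and long epochs, the codebook of the on-line algorithm also shrinks to a point almost surely. On non-periodic domains, we prove collapse of the averaged dynamics for Gaussian kernels under explicit gain bounds, which cover the stable parameter sets originally used to illustrate the condition. In the periodic setting, we also find the exact norm at which the collapsed state can first become unstable, namely $(6m-2)/\sqrt{9m^2+4}$.

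**Keywords** self-organizing maps, neural fields, collapse, global stability, averaging, synchronization.

## 1 Introduction

A self-organizing map (SOM) assigns a vector of the stimulus space to each neuron of a sheet. Training should spread this *codebook* over the stimuli in an orderly way [1, 2]. Detorakis and Rougier [3] proposed a cortical version in which the competition between neurons is carried out by a rectified neural field.

Detorakis, Chaillet and Rougier [4] analyzed this model for one fixed stimulus. They proved local exponential stability when the lateral kernel has $L_2$-norm below one and all neurons receive a positive learning signal. They proposed this condition as a guide to parameter tuning, and reported simulations in which it separates good maps from bad ones.

The equilibrium studied in [4] is a constant codebook, in which every neuron stores the current stimulus. A map can only appear when the stimulus changes, and only if the field amplifies differences between neurons faster than learning erases them. A small lateral kernel limits that amplification. This raises a question that does not seem to have been considered: *does the stability condition leave enough lateral coupling for a map to form?*

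For uniform stimuli of dimension at least two on an isotropic periodic sheet, we show that it does not. Whatever the shape of the kernels, the averaged dynamics destroy every codebook, including a perfectly ordered one. The same holds on the non-periodic square for the stable parameter sets of [4]. We then transfer these results to the on-line algorithm with slow learning and long epochs.

The closest precedents are the linear analyses of Rose, Gurewitz and Fox [5] and of Graepel, Burger and Obermayer [6]. They determine the temperature at which coincident prototypes split in soft clustering and in stochastic SOMs. Our local threshold (Theorem 4) follows their idea. Our main results are global, so linearization does not suffice. Far from collapse, rectification can make neurons highly selective, and the set of active neurons is only known implicitly.

Section 2 presents the model and Section 3 states the results. Section 4 applies them to the experiments of [4]. Section 5 discusses related work and limitations, and Section 6 contains the proofs.

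## 2 The self-organizing neural field

### 2.1 Field and plasticity equations

Let $\Omega\subset\mathbb R^q$ be compact with positive measure. We rescale space so that $|\Omega|=1$. This multiplies the kernels by the original volume and preserves their $L_2(\Omega^2)$-norms.

We subtract $(\frac12,\dots,\frac12)$ from the stimulus and from the feed-forward weights, and call the results $x$ and $v(r)$. The set $\mathcal V$ of codebooks consists of all measurable maps $v:\Omega\to[-\frac12,\frac12]^m$. With $u_+=\max(u,0)$, the model of [3, 4] reads

$$\tau\,\partial_tu=-u+Wu_++I,\qquad \partial_tv=\gamma\,(x-v)\,Qu_+,\qquad I=1-\frac{|x-v|_1}{m}.\tag{1}$$

Here $W$ and $Q$ are the integral operators with the lateral kernel $w_l$ and the learning kernel $w_e$. The stability condition of [4, Theorem 1] is

$$\|w_l\|_{L_2(\Omega^2)}<1.\tag{2}$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2(\Omega)$, and $\langle f\rangle=\int_\Omega f$. The Euclidean norm is $|\cdot|$, and $\|v\|_\infty=\max_j\sup_r|v_j(r)|$.

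Throughout, both kernels are symmetric and have rows bounded in $L_2$, with $w_e\ge0$ and $h_0:=\inf Q1>0$. We also assume that $\langle f,Wf\rangle\le\Lambda\|f\|^2$ for all $f$ and some $\Lambda\in[0,1)$. The hypotheses of each theorem below imply these properties.

### 2.2 On-line and averaged learning

The stimuli $x_0,x_1,\dots$ are independent and uniform on $[-\frac12,\frac12]^m$, as in the experiments of [4]. We assume $m\ge2$.

In epoch $n$, the *on-line algorithm* solves (1) with $x=x_n$ for a time $T$, starting from $u=0$ and $v=v_n$. The final codebook is $v_{n+1}$.

When epochs are long and learning is slow, the activity stays close to the *response* $a(\cdot,x)$. This is the unique solution of $a=(I+Wa)_+$ (Lemma 1). Taking the expectation over $x$ gives the *averaged dynamics*

$$\dot v=F(v):=Qb-v\,Q\bar a,\qquad b=\mathbb E[x\,a],\quad\bar a=\mathbb E[a].\tag{3}$$

We say that learning **collapses** if there are $C,\nu>0$ such that every solution of (3) starting in $\mathcal V$ satisfies $\|v(t)\|_\infty\le Ce^{-\nu t}$. All neurons then end up storing the center of the stimulus cube.

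## 3 Explicit conditions for collapse

### 3.1 Isotropic periodic sheets

We call the model *isotropic periodic* if $\Omega$ is the unit square with opposite sides identified, and both kernels are $L_2$ functions of $r-r'$ that are invariant under a quarter turn. This includes all square-integrable functions of the toroidal distance, and periodized differences of Gaussians. In this setting we normalize $Q1=1$, which only rescales $\gamma$.

**Theorem 1.** *For an isotropic periodic model with uniform stimuli and $m\ge2$, condition (2) implies that learning collapses.*

No relation between $w_l$ and $w_e$ is required. In particular, the learning neighborhood may be arbitrarily narrow.

### 3.2 Gaussian kernels on arbitrary domains

The kernels used in [4, Corollaries 1 and 2] are

$$w_e=K_ee^{-|r-r'|^2/2\sigma_e^2},\qquad w_i=K_ie^{-|r-r'|^2/2\sigma_i^2},\qquad w_l=w_e-w_i,\tag{4}$$

with positive parameters and the Euclidean distance.

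**Theorem 2.** *Let $\Omega\subset\mathbb R^q$ be any compact set of measure one, with the kernels (4), uniform stimuli and $m\ge2$. If*

$$K_i\le1\qquad\text{and}\qquad K_e(2\pi\sigma_e^2)^{q/2}\le\tfrac17,\tag{5}$$

*then learning collapses, whatever the value of $\sigma_i$.*

### 3.3 The on-line algorithm

Let $\operatorname{diam}v=\sup_{r,r'}|v(r)-v(r')|$.

**Theorem 3.** *(i) Assume the hypotheses of Theorem 1 or Theorem 2. For every $\varepsilon>0$ there are $t_*,\eta_0>0$ such that, if $\gamma T\le\eta_0$ and $\tau/T\le\eta_0$, then for every $v_0\in\mathcal V$,*

$$\mathbb E\|v_n\|_\infty\le\varepsilon\qquad\text{for all }n\ge t_*/(\gamma T).$$

*(ii) Assume the hypotheses of Theorem 1. There is $\eta_0>0$ such that, if $\gamma T\le\eta_0$ and $\tau/T\le\eta_0$, then for every $v_0\in\mathcal V$,*

$$\limsup_{n\to\infty}\frac1n\log\operatorname{diam}v_n\le-\frac{\gamma T}{48}\qquad\text{almost surely.}$$

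In (ii) the learning rate and the epoch length are fixed. The codebook keeps moving with the stimuli, but asymptotically it moves as a single point.

### 3.4 The coupling needed to leave the collapsed state

In the isotropic periodic setting, let $\lambda_\ell$ and $p_\ell$, $\ell\in\mathbb Z^2$, be the Fourier coefficients of $w_l$ and $w_e$. They are real. Define

$$R=\sup_\ell\frac{p_\ell(1-\lambda_0)}{1-\lambda_\ell},\qquad H_m=\frac{6m-2}{\sqrt{9m^2+4}}.$$

**Theorem 4.** *Consider an isotropic periodic model with uniform stimuli, $m\ge2$, and $\lambda_\ell<1$ for all $\ell$.*

*(i) The equilibrium $v=0$ of (3) is locally exponentially stable if $R<3m$, and unstable if $R>3m$.*

*(ii) If $\|w_l\|_{L_2}<H_m$, then $R<3m$.*

*(iii) There are such models with $R>3m$, operator norm $\|W\|<1$, and $\|w_l\|_{L_2}$ arbitrarily close to $H_m$.*

For planar stimuli $H_2^2=5/2$. Thus the squared norm must reach two and a half times the bound in (2) before the collapsed state can lose stability.

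Section 6.6 also shows that neither the symmetry of the kernels nor the assumption on the stimuli can simply be dropped from Theorem 1.

## 4 Application to the two-dimensional map

The experiments of [4] use $\Omega=[0,1]^2$, $m=2$, uniform stimuli, $\sigma_e=0.11$ and $\sigma_i=1$. The gains $(K_e,K_i)$ that satisfy (2) are those of panels A–F in [4, Figure 5]:

$$(0.30,0.25),\ (0.4,0.35),\ (0.5,0.45),\ (0.7,0.63),\ (0.9,0.86),\ (1.0,0.92).$$

In each case $K_i\le0.92$ and $2\pi\sigma_e^2K_e<0.077$, so Theorem 2 applies.

**Corollary 1.** *For these six parameter sets, learning collapses. Along every solution of (3), the distortion $\mathbb E\inf_r|x-v(r)|^2$ converges to $\mathbb E|x|^2=1/6$.*

The distortion reported in [4] for $(0.9,0.86)$ is about $0.0025$. Spatial discretization alone does not explain the difference. The proof of Theorem 2 also applies to the $40\times40$ lattice with cell weight $1/1600$, where the excitatory row sums are at most $(1/40+\sqrt{2\pi}\sigma_e)^2<1/7$.

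One possible explanation is the normalization of the discrete convolution: omitting the cell weight multiplies both gains by $1600$. We have not examined the simulation code. Also, $\eta_0$ in Theorem 3 is not explicit, so we do not formally exclude an effect of the particular values of $\gamma$ and $T$ used in [4].

## 5 Conclusion

For isotropic periodic sheets and uniform stimuli with $m\ge2$, the condition that stabilizes each epoch also makes slow learning erase every map. In this setting, parameters for self-organization must be sought outside (2).

Earlier stability results address different questions. Takeuchi and Amari [7] and Bressloff [8] studied instabilities of topographic solutions in self-organizing fields with another plasticity rule. For Amari's formulation, Meyer-Baese [9] obtained a globally stable equilibrium under a contraction hypothesis. Here only the lateral coupling is assumed small, and convergence of learning is derived from it.

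Contraction theory provides sharp conditions for networks with fixed weights [10, 11] and sufficient conditions for recurrent Hebbian networks [12]. These do not describe the codebook learned from a random stream. They do indicate where to look: symmetric finite networks contract as soon as their largest eigenvalue is below one [10], which permits the strong inhibition that makes $R$ large.

Several questions remain open. On non-periodic domains we treat the region (5), not every Gaussian kernel satisfying (2). On the periodic sheet, for norms between $1$ and $H_m$, we prove only local stability. We have not treated $m=1$.

## 6 Proofs

We first confine the codebook to a smaller cube by a reflection argument. Inside that cube, we show that it contracts.

### 6.1 Preliminary estimates

The first lemma is the standard monotonicity estimate for rectified networks.

**Lemma 1.** *Every bounded input $I$ has a unique response $a=(I+Wa)_+$, and this response is bounded. If $d$ is the difference of two responses and $\Delta$ the difference of their inputs, then*

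$$\langle d,(1-W)d\rangle\le\langle d,\Delta\rangle,\qquad\|d\|\le\frac{\|\Delta\|}{1-\Lambda}.\tag{6}$$

*In particular, (6) holds for $(d,\Delta)=(a,I)$.*

*Proof.* The equation is the optimality condition for minimizing the strongly convex functional $\frac12\langle a,(1-W)a\rangle-\langle a,I\rangle$ over $a\ge0$. The minimizer is bounded because $W$ maps $L_2$ to bounded functions. For (6), integrate $(y_+-z_+)^2\le(y_+-z_+)(y-z)$ with $y,z$ the two values of $I+Wa$. Finally, the response to $0$ is $0$. ∎

It follows that $F$ is Lipschitz on bounded sets for $\|\cdot\|_\infty$. Both (1) and (3) preserve $\mathcal V$, since they move each $v(r)$ towards points of the cube.

Let $I_0(x)=1-|x|_1/m\ge\frac12$ be the input at $v=0$, and let $J=I-I_0$.

**Lemma 2.** *Let $\|v\|_\infty\le V\le\frac12$ and $B^2=\big(1+(m-\frac73)_+V^2\big)/m^2$. Then, at every $r$,*

$$\mathbb EI_0=\tfrac34,\qquad\mathbb EJ=-\frac{|v|^2}m,\qquad\mathbb EJ^2\le B^2|v|^2,\qquad\mathbb EI^2\le\tfrac{55}{96}.\tag{7}$$

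*Moreover,*

$$\mathbb E\big[|x_j|\min(|x_j|,V)\big]=V/4-V^3/3.\tag{8}$$

*Proof.* We have $mJ=\sum_jg_j$, where the $g_j=|x_j|-|x_j-v_j|$ are independent. Direct integration gives (8), $\mathbb Eg_j=-v_j^2$ and $\mathbb Eg_j^2=v_j^2-\frac23|v_j|^3$. As $|v_j|\le\frac12$, we get $\operatorname{Var}g_j\le v_j^2-\frac73v_j^4$. Using $\sum_jv_j^4\ge|v|^4/m$,

$$m^2\,\mathbb EJ^2\le|v|^2+\big(1-\tfrac7{3m}\big)|v|^4\le m^2B^2|v|^2.$$

Next, $\operatorname{Var}|x_j-v_j|=\frac1{48}+\frac12v_j^2-v_j^4$. With $z=|v|^2/m\le\frac14$, this gives

$$\mathbb EI^2\le(\tfrac34-z)^2+\tfrac1{48m}+\tfrac z{2m}\le\tfrac9{16}+\tfrac1{96}.\qquad∎$$

**Lemma 3.** *Let $V=\|v(t)\|_\infty$ along a solution of (3). If $|b_j|\le V\bar a-\epsilon$ for all $j$ and $r$, with $\epsilon\ge0$, then the upper right derivative satisfies $D^+V\le-\epsilon h_0$.*

*Proof.* For small $s>0$,

$$|v_j+sF_j(v)|\le(1-sQ\bar a)V+sQ|b_j|\le V-s\epsilon h_0.\qquad∎$$

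### 6.2 An absorbing cube

Set $V_2=0.39$, $V_3=V_4=0.45$, $V_5=0.48$, $V_6=0.49$, and $V_m=\frac12$ for $m\ge7$.

**Lemma 4.** *Suppose that, for all inputs with values in $[0,1]$ and in the notation of Lemma 1,*

$$Wa\ge-\tfrac34,\qquad\|Wd\|_\infty\le2\|\Delta\|_\infty.\tag{9}$$

*Then there is $t_0$ such that every solution of (3) in $\mathcal V$ satisfies $\|v(t)\|_\infty\le V_m$ for $t\ge t_0$.*

*Proof.* Only $m\le6$ needs proof. Suppose $V=\|v\|_\infty\ge V_m$, and put $\delta=\frac12-V$. Fix $r$ and $j$. We bound $b_j-V\bar a=\mathbb E[(x_j-V)a(r,x)]$ by splitting at $x_j=V-\delta$, which is positive.

*The region $x_j\ge V-\delta$.* Pair $x_j=V+s$ with $x_j=V-s$ for $0\le s\le\delta$, keeping the other coordinates fixed. Since $v_j\le V$ everywhere, the first input is smaller than the second by an amount in $[0,2s/m]$. By (9), the first response exceeds the second by at most $4s/m$. This region therefore contributes at most

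$$\int_0^\delta\frac{4s^2}m\,ds=\frac{4\delta^3}{3m}.$$

*The region $x_j<V-\delta$.* By (9), $a(r,x)\ge\frac1m(\rho-|x-v(r)|_1)_+$, where $\rho=\min(m/4,1)$. Each $|x_i-v_i(r)|$ is stochastically smaller than a uniform variable on $[0,1]$. Hence, when $|x_j-v_j(r)|=s\le\frac12$, the mean of $a(r,x)$ over the other coordinates is at least

$$\frac{(\rho-s)^m}{m\cdot m!}\ \ge\ f(s):=\frac{(2\rho)^m(\frac12-s)^m}{m\cdot m!}.$$

If $v_j(r)\ge0$, keep only the points $x_j=v_j(r)-s$ with $\delta<s\le\frac12$. There $V-x_j\ge s$, so the contribution is at most $-\int_\delta^{1/2}sf(s)\,ds$.

If $v_j(r)<0$, keep only $x_j\in[-\frac12,0]$, where $V-x_j\ge\frac14$. Since $f$ decreases,

$$\frac14\int_{-1/2}^0f(|x_j-v_j(r)|)\,dx_j\ge\frac14\int_0^{1/2}f(s)\,ds\ge\int_0^{1/2}sf(s)\,ds,$$

so the same bound holds.

Adding the two regions gives $m(b_j-V\bar a)\le\frac43\delta^3-A$, where

$$A=m\int_\delta^{1/2}sf(s)\,ds=\frac{(2\rho)^mV^{m+1}\big(V+(m+2)\delta\big)}{(m+2)!}.$$

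The same bound holds for $-b_j$ by symmetry. As $\frac43\delta^3-A$ increases with $\delta$, it suffices to check that it is negative at $V=V_m$:

| $m$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $A\ge$ | $2.0\cdot10^{-3}$ | $8.0\cdot10^{-4}$ | $3.0\cdot10^{-4}$ | $4.8\cdot10^{-5}$ | $6.1\cdot10^{-6}$ |
| $\frac43\delta^3\le$ | $1.8\cdot10^{-3}$ | $1.7\cdot10^{-4}$ | $1.7\cdot10^{-4}$ | $1.1\cdot10^{-5}$ | $1.4\cdot10^{-6}$ |

By Lemma 3, $\|v\|_\infty$ decreases at a uniform positive rate whenever it is at least $V_m$. ∎

### 6.3 Proof of Theorem 1

**Step 1: consequences of the symmetry.** Write $Wf=\lambda_0\langle f\rangle+W'f$, and define $\lambda\ge0$ by $4\lambda^2=\sum_{\ell\ne0}\lambda_\ell^2$. Condition (2) says that $\lambda_0^2+4\lambda^2<1$, so $\lambda<\frac12$.

Every nonzero frequency has four distinct images under quarter turns, all with the same coefficient. This and the Cauchy–Schwarz inequality give

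$$\|W'\|\le\lambda,\qquad\|W'f\|_\infty\le2\lambda\|f-\langle f\rangle\|,\qquad\|Wf\|_\infty\le\|f\|.\tag{10}$$

We may therefore take $\Lambda=\max(\lambda_0,\lambda)$. Cauchy–Schwarz also gives $\frac83\lambda-\lambda_0\le\frac53$, that is,

$$\frac{1-\lambda}{1-\lambda_0}\ge\frac38.\tag{11}$$

**Step 2: a Lyapunov inequality.** Suppose $\|v\|_\infty\le V\le\frac12$, and put $S=\|v\|^2$. The response to $I_0(x)$ is the constant $a_0(x)=I_0(x)/(1-\lambda_0)$, and $\mathbb E[xa_0]=0$.

Let $d=a-a_0$, $\bar\mu=\langle\bar a\rangle$ and $y=Q|v|^2$. Then $y\ge0$, $\langle y\rangle=S$ and $\|y\|^2\le mV^2S$. From $a\ge I+Wa$ and (7),

$$\bar a\ge\tfrac34-V^2+\lambda_0\bar\mu+W'\mathbb Ed.$$

Since $Q$ and $W'$ are self-adjoint,

$$\tfrac12\dot S=\mathbb E\langle x\cdot Qv,d\rangle-\langle y,\bar a\rangle\le\mathbb E\langle x\cdot Qv-W'y,\,d\rangle-\big(\tfrac34-V^2+\lambda_0\bar\mu\big)S.$$

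The coordinates of $x$ are independent and centered, with variance $\frac1{12}$. Hence

$$\mathbb E\|x\cdot Qv-W'y\|^2=\tfrac1{12}\|Qv\|^2+\|W'y\|^2\le\big(\tfrac1{12}+mV^2\lambda^2\big)S.$$

By (6) and (7), $\mathbb E\|d\|^2\le B^2S/(1-\Lambda)^2$. Therefore

$$\tfrac12\dot S\le-\Big[\tfrac34-V^2+\lambda_0\bar\mu-\frac{G(\lambda)}{1-\Lambda}\Big]S,\qquad G(\lambda):=B\sqrt{\tfrac1{12}+mV^2\lambda^2}.\tag{12}$$

We show that the bracket has a positive lower bound after a time that does not depend on the solution. For $V=\frac12$ and $m\ge3$, note that

$$G(\lambda)^2=\Big(\frac5{12m}+\frac14\Big)\Big(\frac1{12m}+\frac{\lambda^2}4\Big),\tag{13}$$

which decreases with $m$.

**Step 3: net excitation, $\lambda_0>0$.** Take $V=\frac12$. Averaging $a\ge I+Wa$ gives $\bar\mu\ge1/(2(1-\lambda_0))$. Also $1-\Lambda\ge(1-\lambda_0)/2$. Finally $G(\lambda)^2\le\frac5{96}$, directly for $m=2$ and by (13) for $m\ge3$. The bracket is thus at least

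$$\frac{\frac12-2\sqrt{5/96}}{1-\lambda_0}>0.$$

**Step 4: net inhibition, $\lambda_0=-k\le0$.** Now $\Lambda=\lambda$. We first verify (9). Its second part follows from (6) and (10).

For the first part, let $\mu=\langle a\rangle$ and $\sigma=\|a-\mu\|$. By (6) and $I\le1$, the quantity $\mu-(1+k)\mu^2-\sigma^2/2$ is nonnegative. By (10), $-Wa\le k\mu+2\lambda\sigma$. Add $\frac32$ times the nonnegative quantity and maximize over $\mu$ and $\sigma$:

$$-Wa\le\frac{(k+\frac32)^2}{6(1+k)}+\frac{4\lambda^2}3\le\frac{k+\frac94}6+\frac{1-k^2}3\le\frac{35}{48}<\frac34.$$

Lemma 4 therefore allows us to take $V=V_m$ for $t\ge t_0$.

Next we show that the mean activity is largest at the collapsed state. Substitute $a=a_0+d$ in $\langle a,(1-W)a\rangle\le\langle a,I\rangle$ and use $(1-W)a_0=I_0$. This gives

$$I_0\langle d\rangle\le a_0\langle J\rangle+\langle d,J\rangle-(1-\lambda)\|d\|^2\le a_0\langle J\rangle+\frac{\|J\|^2}{4(1-\lambda)}.$$

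Divide by $I_0\ge\frac12$ and take expectations:

$$\mathbb E\langle d\rangle\le\Big(-\frac1{m(1+k)}+\frac{B^2}{2(1-\lambda)}\Big)S\le0.$$

The last inequality uses (11) and $mB^2\le(m+2)/(4m)\le\frac12$.

Thus $\bar\mu\le3/(4(1+k))$, and the bracket in (12) is at least

$$\frac3{4(1+k)}-\frac{\Psi(\lambda)}{1-\lambda},\qquad\Psi(\lambda):=G(\lambda)+(1-\lambda)V_m^2.\tag{14}$$

Direct evaluation gives:

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\Psi(1/4)\le$ | 0.275 | 0.276 | 0.258 | 0.273 | 0.276 | 0.280 |
| $\Psi(1/2)\le$ | 0.276 | 0.274 | 0.256 | 0.271 | 0.273 | 0.277 |

All entries are below $9/32=0.28125$. By (13), the last column also covers $m>7$.

If $\frac14\le\lambda\le\frac12$, convexity of $\Psi$ gives $\Psi(\lambda)<\frac9{32}$, and (14) is positive by (11). If $\lambda\le\frac14$, we use that $\Psi(\lambda)/(1-\lambda)$ increases with $\lambda$. It is therefore at most $\frac43\Psi(\frac14)<\frac38$, and (14) is positive because $k<1$.

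**Step 5: uniform convergence.** In both cases $S$ decays exponentially, uniformly over $\mathcal V$. Equation (3) can be written

$$\dot v=-\frac3{4(1-\lambda_0)}\,v+Q\,\mathbb E[xd]-v\,Q\,\mathbb Ed.$$

The last two terms are $O(\sqrt S)$ in $\|\cdot\|_\infty$, because the rows of $w_e$ are bounded in $L_2$. Variation of constants completes the proof. ∎

### 6.4 Proof of Theorem 2

Write $W=Q-W_i$. By (5), $Q$ has norm at most $\frac17$, both on $L_2$ and for $\|\cdot\|_\infty$. Gaussian kernels are positive semidefinite, so we may take $\Lambda=\frac17$. Moreover $\|W_i\|\le\|w_i\|_{L_2}<1$, and hence $\|W\|<1$.

Let $d$ and $\Delta$ be as in Lemma 1. The Cauchy–Schwarz inequality for the positive semidefinite kernel $w_i$, followed by (6), gives

$$|W_id(r)|^2\le w_i(r,r)\langle d,W_id\rangle\le\langle d,\Delta\rangle-\tfrac67\|d\|^2\le\tfrac7{24}\|\Delta\|^2.$$

Put $\theta=\sqrt{7/24}<0.541$. From $|d|\le|\Delta|+Q|d|+|W_id|$ we obtain

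$$\|d\|_\infty\le\tfrac76(1+\theta)\|\Delta\|_\infty\le1.8\,\|\Delta\|_\infty.\tag{15}$$

Consequently $\|Wd\|_\infty\le(1.8/7+\theta)\|\Delta\|_\infty$. Taking $(d,\Delta)=(a,I)$ also gives $Wa\ge-W_ia\ge-\theta\|I\|$. So (9) holds, and $V=\|v(t)\|_\infty\le V_m$ for $t\ge t_0$.

By (7),

$$\bar a\ge\tfrac34-V^2-\theta\sqrt{55/96}\ge0.341-V^2.$$

Let $x'$ be $x$ with the sign of $x_j$ reversed. The inputs for $x$ and $x'$ differ by at most $\frac2m\min(|x_j|,V)$. By (15) and (8),

$$|b_j|=\tfrac12\big|\mathbb E[x_j(a(\cdot,x)-a(\cdot,x'))]\big|\le\frac{1.8}m\Big(\frac V4-\frac{V^3}3\Big).$$

The function $V^2+\frac{1.8}m(\frac14-\frac{V^2}3)$ increases with $V$. For $V\le V_m$, it is at most $0.332$ if $m=2$, $0.312$ if $m=3$, and $0.325$ if $m\ge4$. Hence $|b_j|\le V\bar a-0.009\,V$. Lemma 3 gives $D^+V\le-0.009\,h_0V$ for $t\ge t_0$. ∎

### 6.5 Proof of Theorem 3

Put $\eta=\gamma T$ and $\omega=\eta+\tau/T$, and assume $\omega\le1$. Constants $C$ depend only on the kernels and on $m$.

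**(i)** We use the ODE method of stochastic approximation [13], with an additional step to obtain a uniform norm.

In both settings $\|W\|<1$. Hence $\|u\|\le1/(1-\|W\|)$, and the codebook moves by at most $C\eta$ during an epoch. Let $a_n$ be the response to the input $I^{(n)}$ defined by $(v_n,x_n)$, and let $u^*=I^{(n)}+Wa_n$. Then

$$\tau D^+\|u-u^*\|\le-(1-\|W\|)\|u-u^*\|+C\eta.$$

Integrating over the epoch gives

$$\frac1T\int_0^T\|u_+-a_n\|\,dt\le C\omega.\tag{16}$$

Therefore $v_{n+1}=v_n+\eta(x_n-v_n)Qa_n+O(\eta\omega)$ uniformly in $r$. Introduce the $L_2$-valued martingales

$$M_n=\eta\sum_{i<n}\big(x_ia_i-b(v_i)\big),\qquad N_n=\eta\sum_{i<n}\big(a_i-\bar a(v_i)\big),$$

where the subscript $i$ labels epochs. Summation by parts yields

$$v_n=v_0+\eta\sum_{i<n}F(v_i)+QM_n-v_nQN_n+\sum_{i<n}(v_{i+1}-v_i)QN_{i+1}+O(n\eta\omega).$$

Choose $t_*$ so that all solutions of (3) have uniform norm at most $\varepsilon/2$ from time $t_*$ on. Let $n_*=\lceil t_*/\eta\rceil$. The martingale increments are $O(\eta)$, so Doob's inequality gives

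$$\mathbb E\max_{n\le n_*}(\|M_n\|+\|N_n\|)\le C\sqrt{\eta(t_*+1)}.$$

The operator $Q$ converts these $L_2$ bounds into uniform bounds, and $\|v_{i+1}-v_i\|_\infty\le C\eta$. As $F$ is Lipschitz, the discrete Gronwall lemma gives

$$\mathbb E\|v_{n_*}-v(n_*\eta)\|_\infty\le C(t_*)(\sqrt\eta+\omega),$$

where $v(\cdot)$ solves (3) from $v_0$. For small $\eta_0$ this is at most $\varepsilon/2$, uniformly in $v_0$. Restarting at epoch $n$, we obtain

$$\mathbb E\big[\|v_{n+n_*}\|_\infty\,\big|\,x_0,\dots,x_{n-1}\big]\le\varepsilon\qquad(n\ge0).\tag{17}$$

This proves (i).

**(ii)** We compare the solution with its translates. The use of zero-mean differences to prove synchronization of neural fields goes back at least to [14].

Fix a shift $z$ and write $f^z=f(\cdot+z)$. The pair $(u^z,v^z)$ solves (1) with the same stimuli. Put

$$D=v-v^z,\qquad h=Qu_+,\qquad X=\sum_{j=1}^m\|D_j\|,\qquad Y=\|D\|_\infty,$$

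and let $X_n,Y_n$ be the values at the start of epoch $n$. During that epoch, with $x=x_n$,

$$\partial_tD=-\gamma hD+\gamma(x-v^z)(h-h^z).\tag{18}$$

The function $u_+-u_+^z$ has zero mean, and $\|I-I^z\|\le X/m$. By (10),

$$\tau D^+\|u-u^z\|\le-(1-\lambda)\|u-u^z\|+X/m.$$

Both fields start from zero, so

$$\int_0^t\|u-u^z\|\le\frac1{m(1-\lambda)}\int_0^tX.\tag{19}$$

We also have $\|h-h^z\|\le\|u-u^z\|$ and $\|h-h^z\|_\infty\le C\|u-u^z\|$. With (18), (19) and Gronwall's lemma, this gives $X(t)\le e^{2\eta}X_n$.

Let $\epsilon_n=\|v_n\|_\infty+\omega$ and $\alpha_n=I_0(x_n)/(1-\lambda_0)$. By (6) and (16),

$$\gamma\int_0^Th\,dt=\eta\big(\alpha_n+O(\epsilon_n)\big)$$

uniformly in $r$. Throughout the epoch,

$$\frac1m\sum_j\|x_j-v_j^z\|_\infty\le1-I_0(x)+C\epsilon_n.$$

Variation of constants in (18) now gives

$$X_{n+1}\le\Big(1-\eta\alpha_n+\eta\frac{1-I_0(x_n)}{1-\lambda}+C\eta\epsilon_n\Big)X_n,$$

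$$Y_{n+1}\le(1-\eta\alpha_n+C\eta\epsilon_n)Y_n+C\eta X_n.$$

For $\varepsilon\in(0,1)$, the quantity $Z_n=X_n+\varepsilon Y_n$ therefore satisfies

$$Z_{n+1}\le\exp\big(\eta[\zeta_n+C(\epsilon_n+\varepsilon)]\big)Z_n,\qquad\zeta_n=-\alpha_n+\frac{1-I_0(x_n)}{1-\lambda}.\tag{20}$$

The $\zeta_n$ are bounded, independent and identically distributed. By (11),

$$\mathbb E\zeta_n=-\frac3{4(1-\lambda_0)}+\frac1{4(1-\lambda)}\le-\frac1{12(1-\lambda_0)}\le-\frac1{24}.$$

Choose $\varepsilon$ with $4C\varepsilon\le\frac1{48}$, and then $\eta_0\le\varepsilon$ as in (i). Apply the strong law for bounded martingale differences to (17), along each residue class modulo $n_*$. Almost surely, it gives

$$\limsup_n\frac1n\sum_{i<n}\|v_i\|_\infty\le\varepsilon,\qquad\text{and hence}\qquad\limsup_n\frac1n\sum_{i<n}\epsilon_i\le3\varepsilon.$$

The multipliers in (20) do not depend on $z$, and $Z_0\le m+1$. Thus

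$$\limsup_n\frac1n\log\sup_zZ_n\le-\frac\eta{48}\qquad\text{almost surely.}$$

Since $\operatorname{diam}v_n\le\sqrt m\,\varepsilon^{-1}\sup_zZ_n$, the result follows. ∎

### 6.6 Proof of Theorem 4

**(i)** The operator $(1-W)^{-1}=1+W(1-W)^{-1}$ is bounded for $\|\cdot\|_\infty$. For small $\|v\|_\infty$, the function

$$(1-W)^{-1}I=\frac{I_0}{1-\lambda_0}+O(\|v\|_\infty)$$

is positive for every $x$, so it is the response. Direct integration gives $\mathbb E[x_jI]=(v_j/4-v_j^3/3)/m$. Together with (7), this yields

$$F(v)=Lv+O(\|v\|_\infty^3),\qquad L=\frac1{4m}Q(1-W)^{-1}-\frac3{4(1-\lambda_0)}.\tag{21}$$

The operator $Q(1-W)^{-1}$ is convolution with an $L_2$ function, so it is compact on bounded functions. Its spectrum consists of $0$ and the numbers $p_\ell/(1-\lambda_\ell)$.

We apply the principle of linearized stability [15, Section 5.1]. For a smooth vector field on a Banach space, an equilibrium is locally exponentially stable if the spectrum of the linearization lies in the open left half-plane. It is unstable if that spectrum meets the open right half-plane. Here these two cases are $R<3m$ and $R>3m$.

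**(ii)** The frequency $\ell=0$ contributes $1$ to $R$. For $\ell\ne0$, we have $\lambda_0^2+4\lambda_\ell^2\le\|w_l\|_{L_2}^2$, so

$$3m\lambda_\ell-\lambda_0\le\sqrt{1+9m^2/4}\;\|w_l\|_{L_2}<3m-1.$$

Hence $(1-\lambda_0)/(1-\lambda_\ell)<3m$. Since $p_\ell\le1$ and $p_\ell\to0$, we get $R<3m$.

**(iii)** Take

$$w_l(z)=-4c+6mc\,(\cos2\pi z_1+\cos2\pi z_2),$$

with $c$ slightly larger than $(3m-1)/(9m^2+4)$. Its nonzero coefficients are $\lambda_0=-4c$ and $\lambda_\ell=3mc$ for $|\ell|=1$. Thus $\|W\|<1$, and $\|w_l\|_{L_2}=2c\sqrt{9m^2+4}$ is arbitrarily close to $H_m$.

Moreover $(1+4c)/(1-3mc)>3m$. A sufficiently narrow periodized Gaussian $w_e$ has $p_{(1,0)}$ close enough to $1$ to give $R>3m$. ∎

**The role of the assumptions.** Keep a narrow periodized Gaussian $w_e$. In each of the following examples, (2) holds and $v=0$ is unstable.

*A kernel without the symmetry.* Take $w_l(r,r')=c\,\psi(r)\psi(r')$, with $\psi=\sqrt2\cos2\pi r_1$ and $0<c<1$. Formula (21) holds with $\lambda_0=0$. The eigenvalue of $L$ on $\psi$ is $p_{(1,0)}/(4m(1-c))-\frac34$, which is positive for $c$ near $1$.

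*Non-uniform stimuli.* Let $x=\pm(\frac12,\dots,\frac12)$ with equal probabilities, and take $w_l\equiv-k$ with $0<k<1$. Codebooks $v=(y,\dots,y)$ form an invariant set, on which $I=\frac12\pm y$. For small $y$ of zero mean, (3) reduces to $\dot y=\frac12\big(Q-\frac1{1+k}\big)y$. This is unstable as soon as $p_{(1,0)}(1+k)>1$.
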